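\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\gs}{g_\star}
\newcommand{\ws}{w_\star}
\newcommand{\rs}{r_\star}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Round}{Round}

\begin{document}
\title{Learning Sparse Single Index Models:\\ The Excess Risk of Efficient Algorithms, Link by Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Single Index Model (SIM) predicts a response by applying an unknown link function to one projection of the features. For Gaussian features, an $s$-sparse index and a monotone Lipschitz link, Ganti, Rao, Willett and Nowak proved an excess risk bound of order $s^{3/4}n^{-1/4}$, which degrades as the first Hermite coefficient $\theta$ of the link shrinks. We give a polynomial time algorithm with an excess risk bound for every bounded link, expressed through the noise stability of the link. We prove statistical query and low-degree lower bounds given by the same formula, for every link with values in $[1/4,3/4]$. In the original model, with $\eps\approx s\log(ed/s)/n$, the excess risk is $O(\eps+n^{-2/3})$, with no factor of $1/\theta$, once $\theta^2\ge\eps\log(1/\eps)$. For every $\theta$ it is $O(\sqrt\eps/\log(1/\eps))$. The lower bounds account for the slower rate and for the transition between the two.
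\end{abstract}

\section{Introduction}
\label{sec:intro}

A Single Index Model ties a response $Y$ to a feature vector $X\in\bbR^d$ through
\begin{equation}
\label{eq:sim}
\E[Y|X=x]=\gs(\ws^\top x),
\end{equation}
where the weight vector $\ws$ and the link, or transfer function, $\gs$ are both unknown. When $d$ exceeds the sample size $n$, one usually assumes that $\ws$ has at most $s$ nonzero entries. The aim is to compute, in polynomial time, a predictor with small excess squared risk.

Ganti, Rao, Willett and Nowak~\cite{grwn} studied this problem for standard Gaussian $X$, responses in $[0,1]$, and a monotone $1$-Lipschitz link. Their Theorem 1 bounds the excess risk of their algorithm SILO by
\begin{equation}
\label{eq:old}
\tilde O\left(\frac{s+k'}{\theta}\sqrt{\frac sn}+\sqrt{\frac{s+k'}{\theta}}\Big(\frac sn\Big)^{1/4}\right),\qquad \theta=\E_{Z\sim N(0,1)}[Z\gs(Z)],
\end{equation}
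where $k'$ is an assumed bound on the sparsity of the estimate. Sharper estimates of $\ws$ improve the powers of $s$ and $n$ in \eqref{eq:old}, but they leave a factor that blows up as $\theta\to0$. Exhaustive search incurs no such factor. This raises the question of how the risk of an efficient algorithm must depend on the link.

We answer this question for individual links. Throughout, $\delta$ is the failure probability and
\begin{equation}
\label{eq:eps}
\eps=\frac{s\log(ed/s)+\log^2n+\log(1/\delta)}{n}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item We propose an algorithm, SSD (Smoothed Sparse Descent), and bound its excess risk for every measurable link $\gs:\bbR\to[0,1]$. Let $S(r)=\E[\gs(Z)\gs(Z')]$ for $r$-correlated standard normals $Z,Z'$. Apart from the cost of a univariate regression, the bound is $S(1)-S(r)$ at the first $r\gtrsim1/s$ where $(1-r)S'(r)$ falls to order $\eps$. It requires neither monotonicity, nor continuity, nor $\theta\neq0$ (Theorem~\ref{thm:upper}).
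\item For monotone links the bound becomes $O(n^{-2/3}+\eps^{1-\xi/2})$ with $\xi=\min\{1,C\eps/\theta^2\}$. Under the assumptions of \cite{grwn} it is also $O(\sqrt\eps/\log(1/\eps))$, uniformly in $\theta$ (Theorem~\ref{thm:mono}).
\item We show that the formula in item 1 is also a lower bound for statistical query algorithms, even those that know the link, and we prove a companion bound for low-degree statistics (Theorem~\ref{thm:lower}). Explicit monotone Lipschitz links then exhibit both the worst-case rate and the varying exponent in item 2 (Proposition~\ref{prop:hard}).
\end{enumerate}

Section~\ref{sec:ma} describes the model and the algorithm. Section~\ref{sec:theory} states the theorems with proof sketches, Section~\ref{sec:ex} gives the hard links, and Section~\ref{sec:conc} concludes. The appendix contains complete proofs.

\subsection{Related work}
\label{sec:rw}
Isotron~\cite{ks} and its Lipschitz version~\cite{kkks} learn monotone SIMs in polynomial time without using sparsity. SILO builds on the estimator of Plan and Vershynin~\cite{pv}. Plan, Vershynin and Yudovina~\cite{pvy} estimate $\ws$ with squared error of order $s\log(ed/s)/(n\theta^2)$. Alquier and Biau~\cite{ab} and Balabdaoui, Durot and Jankowski~\cite{bdj} obtain fast rates for estimators with no polynomial time guarantee. Dai, Song, Barber and Raskutti~\cite{dsbr} alternate hard thresholding with isotonic regression. They obtain error $\tilde O(n^{-1/3})$ for general designs under an identifiability condition.

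The closest algorithmic work is that of Zarifis, Wang, Diakonikolas and Diakonikolas~\cite{zwdd}, on a known monotone link with adversarial label noise. We take from it the update direction built from a smoothed derivative of the link. The quantity $(1-r)S'(r)$ also appears there, in different notation, with a local error bound for monotone links. The same authors~\cite{wzdd} treat unknown monotone links by a spectral method that uses $d^2\,\mathrm{poly}(1/\text{error})$ samples. Diakonikolas et al.~\cite{ddkwz} found that biased Gaussian halfspaces with random label noise have a quadratic information-computation gap. Our hard monotone links extend their example, and our shrinking step sizes follow their analysis.

For general links, Damian et al.~\cite{dplb} determine the sample size at which efficient recovery of the index begins, and Chen et al.~\cite{chen} treat sparse indices. The condition that defines our bound is a finite-sample analogue of the first fixed point of state evolution for message passing, which concerns a fixed known link and $n$ proportional to $d$~\cite{barbier}. Here the link is unknown and may depend on $n$, and the risk may tend to zero at any rate. Our lower bounds use average correlation~\cite{fgrvx} and samplewise degree~\cite{bbhls}.

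\paragraph{Robust means:}
We use one result as a subroutine, Theorem 1.2 of Hopkins~\cite{hopkins}. Given $n$ independent copies of a random vector with mean $\mu$ and covariance $\Sigma$, and $L\le cn$, a polynomial time algorithm returns $\hat\mu$ with
\begin{equation}
\label{eq:hop}
\|\hat\mu-\mu\|_2^2\le C\,(\operatorname{tr}\Sigma+L\|\Sigma\|_{\rm op})/n
\end{equation}
with probability at least $1-e^{-L}$. Here and below, $c$ and $C$ are positive universal constants that may change from line to line. The universal constants $C_0,C_1,C_2$ keep their values.

\section{Statistical model and proposed algorithm}
\label{sec:ma}
We observe $3n$ i.i.d.\ pairs $(x_i,y_i)$ from \eqref{eq:sim} and split them into three parts of size $n$. The parts are used to fit links, to update the index, and to validate. We normalize $\|\ws\|_2=1$. The condition $\|\ws\|_2\le1$ of \cite{grwn} reduces to this one by absorbing the norm into $\gs$, which preserves monotonicity and the Lipschitz bound. The parameter $\theta$ always refers to the normalized model. If $\eps$ exceeds a small universal constant, the algorithm outputs $1/2$ and our upper bounds are trivial. We therefore assume that $\eps$ is small.

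For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. Let $H_0,H_1,\ldots$ be the orthonormal Hermite polynomials, and let $T_\rho f(u)=\E f(\rho u+\sqrt{1-\rho^2}Z)$. If $v$ is a unit vector and $\rho=v^\top\ws$, then $\E[Y|v^\top X=u]=T_\rho\gs(u)$.

\subsection{Fitting the link}
Prior knowledge of the link enters only through a univariate regression method. A \emph{link routine of accuracy $\alpha\le1$} takes $n$ i.i.d.\ pairs with $u_i\sim N(0,1)$, $y_i\in[0,1]$ and $\E[y_i|u_i]=T_\rho\gs(u_i)$, for an unknown $\rho\in[1/2,1]$. In time polynomial in $n$ it returns $\hat g$ with
\[
\bbP\big(\|\hat g-T_\rho\gs\|^2>\alpha+C_1x/n\big)\le e^{-x}\qquad\text{for all }x\ge1 .
\]
If nothing is known about $\gs$, the constant $1/2$ has accuracy $\alpha=1$. Lemma~\ref{lem:routine} shows that isotonic regression has accuracy $Cn^{-2/3}$ for nondecreasing links, and that accuracy $C\log n/n$ is available for a known link.

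Given a unit vector $v$ and a scale $\sigma$, the procedure $\Fit(v,\sigma)$ uses the pairs $(u_i,y_i)=(v^\top x_i,y_i)$ from the first part of the data.
\begin{enumerate}
\item If $\alpha\le\log n/(n\sigma)$, it calls the link routine.
\item Otherwise it sets $J=\lceil\sigma^{-2}\log n\rceil$, which is then at most $n^2$. It estimates the mean of the vectors
\[
\big(y_i\mathbf 1\{u_i^2\le2\log n\}H_j(u_i)\big)_{0\le j\le J}
\]
by \eqref{eq:hop} with $L=C_2n\eps$, and returns $\sum_{j\le J}\hat\mu_jH_j$.
\end{enumerate}

\subsection{SSD: Smoothed Sparse Descent}
For a function $\psi$ with $\|\psi\|=1$, let $[\psi]$ denote $\psi$ clipped to $[-\eps^{-1/2},\eps^{-1/2}]$. From the second part of the data we compute
\[
\hat G(v,\psi)=\frac1n\sum_iy_i[\psi](v^\top x_i)\,(x_i-vv^\top x_i),\qquad
\hat M(v,\psi)=\frac1n\sum_iy_i[\psi](v^\top x_i).
\]
Let $k=\min\{401s,d\}$, and let $P_\ell$ keep the $\ell$ coordinates of largest magnitude (all of them if $\ell\ge d$). Thresholding at a multiple of $s$ is a device from \cite{jtk}. Put $\dir(b)=P_{2k}b/\|P_{2k}b\|_2$. The map $\Round(z,\sigma)$ rounds each entry of $P_kz$ to the nearest multiple of $\sigma/(100\sqrt k)$ and normalizes the result. Whenever a zero vector or function has to be normalized, we use an arbitrary fixed unit one.

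Algorithm~\ref{alg:ssd} runs through the scales $\sigma_t=0.95^t/50$. At each scale it fits a link, smooths it, and uses the derivative to weight the samples in a normalized step.

\begin{algorithm}[t]
\caption{SSD}
\label{alg:ssd}
\begin{algorithmic}[1]
\REQUIRE Data, $s$, $\delta$, an integer $0\le m\le s$, a link routine and its accuracy $\alpha$.
\STATE Start a list of candidates with the average response in the first part of the data.
\FOR{each starting direction $z$ of Section~\ref{sec:init}}
\STATE $v_1=\Round(z,\sigma_0)$.
\FOR{$t=1,\ldots,n$}
\STATE $g_t=\Fit(v_t,\sigma_t)$. Add $x\mapsto g_t(v_t^\top x)$, clipped to $[0,1]$, to the list.
\STATE Let $\psi_t$ be $(T_{1-\sigma_t^2}\,g_t)'$ scaled to unit norm.
\STATE $v_{t+1}=\Round\big(v_t+\frac{\sigma_t}{4}\dir(\hat G(v_t,\psi_t)),\ \sigma_t\big)$.
\ENDFOR
\ENDFOR
\STATE Output the candidate $\hat h$ with least squared error on the third part of the data.
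\end{algorithmic}
\end{algorithm}

\subsection{Initializing SSD}
\label{sec:init}
Let $\cW_0=\{e_1\}$. For $m\ge1$, let $\cW_m$ consist of the normalized nonzero integer vectors of $\ell_1$ norm at most $2m$, so that $|\cW_m|\le\binom{2d+2m}{2m}\le(2ed/m)^{2m}$. The starting directions are
\begin{equation}
\label{eq:init}
\pm\dir\big(\hat G(v,H_{j-1})+\sqrt j\,\hat M(v,H_j)\,v\big),\qquad v\in\cW_m,\quad 1\le j\le1+\log n .
\end{equation}
For $j=1$ this is, up to clipping, a thresholded version of the statistic $\frac1n\sum_iy_ix_i$ used by SILO.

\paragraph{Remarks:}
SSD uses $|\cW_m|\,d\,\mathrm{poly}(n)$ operations. This is polynomial for fixed $m$, and linear in $d$ for $m=0$, which suffices for Theorem~\ref{thm:mono}. We count real arithmetic, and the Gaussian integrals of univariate functions needed to smooth and normalize a link, as unit operations. For polynomial and piecewise linear links these integrals have closed forms in terms of univariate and bivariate normal distribution functions.

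\section{Theoretical analysis of SSD}
\label{sec:theory}
The excess risk of a predictor $h$ is
\[
\cE(h)=\E(Y-h(X))^2-\E(Y-\gs(\ws^\top X))^2=\E(h(X)-\gs(\ws^\top X))^2 .
\]
We make three assumptions.
\begin{enumerate}
\item[A1.] $X\sim N(0,I_d)$.
\item[A2.] $0\le Y\le1$, and \eqref{eq:sim} holds for a measurable $\gs:\bbR\to[0,1]$.
\item[A3.] $\|\ws\|_2=1$ and $\|\ws\|_0\le s$.
\end{enumerate}
Write $\gs=\sum_ja_jH_j$, so that $a_1=\theta$, and define
\[
S(r)=\sum_{j\ge0}a_j^2r^j,\qquad V(r)=S(1)-S(r),\qquad\kappa(r)=(1-r)S'(r).
\]
If $(v^\top\ws)^2=r$, then $V(r)$ is the excess risk of the best function of $v^\top X$, and $\kappa(r)$ measures the signal available for improving $v$. Convexity of $S$ gives $(1-r)\theta^2\le\kappa(r)\le V(r)$, so $\kappa(r)\to0$ as $r\to1$. For $\lambda>0$ put
\begin{equation}
\label{eq:R}
R(\lambda,r_0)=\max\{V(r):\ r_0\le r<1,\ \kappa(r)\le\lambda\}.
\end{equation}
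This is the risk that remains at the first $r\ge r_0$ where the signal is at most $\lambda$.

\begin{thm}
\label{thm:upper}
Assume A1--A3, and run SSD with a link routine of accuracy $\alpha$. Let $r_0=m/(8s)$ and
\[
\Lambda(r)=C_0\Big(\eps+\min\Big\{\alpha,\frac{\log n}{n\sqrt{1-r}}\Big\}\Big),\qquad
\rs=\min\{r\in[r_0,1):\kappa(r)\le\Lambda(r)\}.
\]
With probability at least $1-\delta$, for all $r\in[r_0,\rs]$ and $\eta\in(0,1]$,
\[
\cE(\hat h)\le(1+\eta)V(r)+C\Lambda(r)/\eta .
\]
In particular,
\begin{equation}
\label{eq:upper}
\cE(\hat h)\le(1+\eta)\,R\big(C_0(\eps+\alpha),r_0\big)+C(\eps+\alpha)/\eta .
\end{equation}
\end{thm}

\paragraph{Proof Sketch:}
We show by induction that $\|v_t-\ws\|_2\le\sigma_t$. The population version of $\hat G(v_t,\psi_t)$ is a multiple of $\ws-(v_t^\top\ws)v_t$, whatever $\psi_t$ is. The multiplier is an inner product of $g_t$ with the regression function along $v_t$, for a seminorm that is dominated by the $L^2$ norm. An $L^2$ estimate of the link is therefore enough, and no derivative has to be estimated accurately. When the error is comparable to $\sigma_t$, the signal has squared length of order at least $\kappa(q)$ with $1-q\asymp\sigma_t^2$, and the noise has squared length of order $\eps$. Rounding confines $v_t$ to a fixed set of $e^{O(s\log(ed/s))}$ vectors, so all iterations can share the same data.

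Our next result covers the model of \cite{grwn}, and also discontinuous monotone links.

\begin{thm}
\label{thm:mono}
Assume A1--A3, let $\gs$ be nondecreasing, and let $\eps\le1/2$. Run SSD with $m=0$ and isotonic regression. With probability at least $1-\delta$,
\begin{equation}
\label{eq:mono}
\cE(\hat h)\le C\big(n^{-2/3}+\eps^{1-\xi/2}\big),\qquad\xi=\min\{1,\,2C_0\eps/\theta^2\}.
\end{equation}
In particular, $\cE(\hat h)\le C(n^{-2/3}+\eps)$ if $\theta^2\ge\eps\log(1/\eps)$. If $\gs$ is also $1$-Lipschitz, then on the same event, for every value of $\theta$,
\begin{equation}
\label{eq:lip}
\cE(\hat h)\le C\sqrt\eps/\log(1/\eps).
\end{equation}
\end{thm}

\paragraph{Proof Sketch:}
A monotone link is a mixture of thresholds. Comparing bivariate normal densities at different correlations gives $V(r)\le3\kappa(r)^{(1+r)/2}$ for all $r\in[0,1)$ (Lemma~\ref{lem:mono}). We apply this at $\rs$ and use $1-\rs\le\kappa(\rs)/\theta^2$.

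We turn to lower bounds. A statistical query is a function $\phi(x,y)$ with values in $[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(N)$ may return any number within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$. Thus $N$ plays the role of the sample size~\cite{fgrvx}.

\begin{thm}
\label{thm:lower}
Let $\gs:\bbR\to[1/4,3/4]$ be any measurable link, known to the learner, and let $Y\in\{0,1\}$. Let $4\le s\le d$, $r_0\le1/2$ and $\eta\in(0,1)$, and let $m,N,Q$ be positive integers.
\begin{enumerate}
\item[(a)] Suppose $d\ge s^3$, $r_0=m/(s-1)$ and $\lambda=cs/(mN)$. For every randomized algorithm making $Q$ queries to $\mathrm{VSTAT}(N)$, there are a vector $\ws$ satisfying A3 and a valid oracle for which the output $h$ satisfies
\[
\bbP\big(\cE(h)<(1-\eta)R(\lambda,r_0)\big)\le(2NQ+1/\eta)\,d^{-m/3}.
\]
\item[(b)] For any $d\ge s$, suppose $r_0\ge2\sqrt{m/(s-1)}$ and $\lambda=cr_0s/(mN)$. Then the same conclusion holds with $e^{-m}$ in place of $d^{-m/3}$.
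\item[(c)] Suppose $d\ge s^3$, $r_0=m/(s-1)$ and $\lambda=cs\log d/n$. There are a predictor $h_0$ and a prior on vectors satisfying A3 with the following two properties. First, $\cE(h_0)\ge R(\lambda,r_0)$ for every $\ws$ in the support of the prior. Second, let $\bbP_0$ be the law of $n$ samples with regression function $h_0$, and let $\bbP_1$ be their law under the prior. If $F$ is a sum of square integrable functions, each depending on at most $D\le m\log d/(3\log(n+1))$ samples, then
\[
(\E_1F-\E_0F)^2\le3d^{-1/6}\operatorname{Var}_0F .
\]
\end{enumerate}
\end{thm}

Part (c) says that polynomials of degree $D$ cannot tell whether $h_0$ is optimal or has excess risk at least $R(\lambda,r_0)$. All three parts concern restricted models of computation. They are evidence, and not proof, of hardness for all polynomial time algorithms.

\paragraph{Proof Sketch:}
We reveal part of the index by taking $\ws=\sqrt r\,e_1+\sqrt{1-r}\,u$, where $u$ is random and $r$ lies slightly below the maximizer in \eqref{eq:R}. After subtracting their common projection on the first coordinate, two such regression functions have inner product $S(r+(1-r)u^\top u')-S(r)$. For $0\le u^\top u'\le r_0$ this is at most $2\lambda u^\top u'$, while their squared distance is at least $2R(\lambda,r_0)$.

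\paragraph{Remarks:}
The bounds are best compared in terms of sample size, because $R$ can jump as a function of $\lambda$. Let $d\ge s^3$, $\eps\asymp s\log d/n$ and $r_0\asymp1/s$. For a target risk $0<\varrho\le V(r_0)$ put
\[
\kappa_\varrho=\min\{\kappa(r):\ r\ge r_0,\ V(r)\ge\varrho\}\le\varrho .
\]
Then $R(\lambda,r_0)<\varrho$ exactly when $\lambda<\kappa_\varrho$. If $\alpha=O(\eps)$, SSD reaches risk $(1+\eta)\varrho$ from $O_\eta(s\log d/\kappa_\varrho)$ samples. For links with values in $[1/4,3/4]$, part (a) matches this sample size up to a factor $\log d$, and part (c) matches it up to a constant. On both sides, $r_0\asymp m/s$ corresponds to $d^{\Theta(m)}$ operations or queries.

The condition $\alpha=O(\eps)$ holds for every known link, and for every unknown monotone link when $s\log(ed/s)\ge n^{1/3}$. With no knowledge of the link, Theorem~\ref{thm:upper} still gives $(1+\eta)R(2C_0\eps,r_0)+C\eps/\eta$, provided that the smallest $r\ge r_0$ with $\kappa(r)\le2C_0\eps$ satisfies $\sqrt{1-r}\ge\log n/(n\eps)$.

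\paragraph{The role of $\theta$:}
Since $\theta^2=\kappa(0)$, the parameter $\theta$ measures the signal only at the start. A link with $\theta=0$ can still be learned. If a fixed link has $a_j$ as its first nonzero coefficient with $j\ge1$, then $\kappa(r_0)\asymp s^{1-j}$ for $m=1$. SSD then makes progress once $n\gtrsim s^j\log d$, in agreement with \cite{chen}.

\paragraph{Comparisons to existing results:}
Up to logarithms, \eqref{eq:old} is small only if $n\gg s^3/\theta^2$, whereas \eqref{eq:lip} is small as soon as $n\gg s$. A stronger benchmark combines \cite{pvy} with a univariate fit. For monotone $1$-Lipschitz links $V(r)\le(1-r)\|\gs'\|^2\le(1-r)\theta$, so this approach and the constant predictor together give a bound of order $n^{-2/3}+\min\{\eps/\theta,\theta\}$. At $\theta^2=\eps\log(1/\eps)$ its second term is $\sqrt\eps$ up to logarithms, and Theorem~\ref{thm:mono} reduces that term to $\eps$. The resulting bound is the sum of the classical rates for isotonic regression and for sparse linear regression.

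\section{Hard links}
\label{sec:ex}
We now evaluate $R$ on explicit links, to show which features of Theorem~\ref{thm:mono} are necessary.

\begin{proposition}
\label{prop:hard}
Let $0<\lambda\le c$ and $r_0\le1/\log(1/\lambda)$.
\begin{enumerate}
\item[(i)] If $\theta_0\ge0$ and $6\theta_0^2\le\lambda\log(1/\lambda)$, there is a nondecreasing $1$-Lipschitz link with values in $[1/4,3/4]$ and $\theta\ge\theta_0$ such that
\[
R(\lambda,r_0)\ge c\,\lambda^{1-\xi_0/2}/\log(1/\lambda),\qquad\xi_0=\min\{1,\lambda/(6\theta_0^2)\}.
\]
\item[(ii)] Every $1$-Lipschitz link has $R(\lambda,r_0)\le\lambda/\theta^2$. If $\sqrt\lambda\le\theta_0\le1/16$, some $1$-Lipschitz link with values in $[1/4,3/4]$ and $\theta\ge\theta_0$ has $R(\lambda,r_0)\ge c\lambda/(\theta_0^2\log(1/\theta_0))$.
\end{enumerate}
\end{proposition}

Take $\lambda\asymp\eps$, as in Theorem~\ref{thm:lower}(c). With $\theta_0=0$, part (i) matches \eqref{eq:lip}, including the logarithm. With $\theta_0>0$ it matches the second term of \eqref{eq:mono} up to one logarithm and the constant in $\xi$. Part (ii) shows that the factor $1/\theta^2$ returns when monotonicity is dropped. For less sparse vectors, including $s=d$, use Theorem~\ref{thm:lower}(b) with $r_0=1/\log N$ and $m=\lceil\log^2(Nd)\rceil$. It shows that polynomially many queries leave risk $\tilde\Omega(\sqrt{s/N})$ for a monotone Lipschitz link whenever $C\log^4(Nd)\le s\le N$.

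The slow rate in part (i) is a computational effect. Apply Lemma~\ref{lem:select} to a $1/n$-net of the $s$-sparse unit vectors and an $n^{-1/3}$-net of the monotone Lipschitz links. This exhaustive search has risk $O(n^{-2/3}+(s\log(nd)+\log(1/\delta))/n)$ for every $\theta$.

\section{Conclusions}
\label{sec:conc}
We have expressed the excess risk attainable efficiently in a sparse Gaussian SIM through the noise stability of its link. For monotone Lipschitz links, the high dimensional part of the risk falls from about $\sqrt\eps$ to $\eps$ as $\theta^2$ grows from $\eps$ to $\eps\log(1/\eps)$. We have not determined the constant in the exponent $\xi$, and the bounds need not match when the univariate regression dominates. Links that approach $0$ or $1$, where the label noise vanishes, may allow faster rates. The extension to other designs is also open.

\begin{thebibliography}{99}
\bibitem{ab} P. Alquier and G. Biau. Sparse single-index model. \emph{JMLR}, 2013.
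\bibitem{bdj} F. Balabdaoui, C. Durot and H. Jankowski. Least squares estimation in the monotone single index model. \emph{Bernoulli}, 2019.
\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bbhls} M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem{chen} S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\bibitem{dsbr} R. Dai, H. Song, R. F. Barber and G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
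\bibitem{dplb} A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\bibitem{ddkwz} I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.
\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.
\bibitem{grwn} R. Ganti, N. Rao, R. Willett and R. Nowak. Learning single index models in high dimensions. arXiv:1506.08910.
\bibitem{hopkins} S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Ann. Statist.}, 2020. arXiv:1809.07425.
\bibitem{jtk} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}, 2014.
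\bibitem{kkks} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
\bibitem{ks} A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{pv} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{pvy} Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. \emph{Information and Inference}, 2017.
\bibitem{vw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{wzdd} P. Wang, N. Zarifis, I. Diakonikolas and J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
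\bibitem{zwdd} N. Zarifis, P. Wang, I. Diakonikolas and J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}, 2025.
\end{thebibliography}

\appendix
\section{Preliminaries}
We use the identities $H_j'=\sqrt jH_{j-1}$ and $T_\rho H_j=\rho^jH_j$, Mehler's formula
\[
\sum_jq^jH_j(u)^2=(1-q^2)^{-1/2}e^{qu^2/(1+q)},
\]
and Gaussian hypercontractivity, $\|T_{\sqrt r}f\|\le\|f\|_{L^{1+r}}$ \cite[Chapter 11]{od}. We also use Bernstein's inequality \cite[Theorem 2.10]{blm}: if $\E|W|^p\le\frac{p!}2\nu b^{p-2}$ for all integers $p\ge2$, then the average of $n$ copies of $W$ is within $\sqrt{2\nu x/n}+bx/n$ of $\E W$ with probability at least $1-2e^{-x}$.

Let $|z|_\ell=\|P_\ell z\|_2$, which is a norm. Recall that $L=C_2n\eps$, and put
\[
\zeta(\sigma)=\eps+\min\{\alpha,\log n/(n\sigma)\},\qquad\text{so that}\quad\Lambda(r)=C_0\,\zeta(\sqrt{1-r}).
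\]
The algorithm does not use $C_0$, and no constant in this section depends on it. Any internal randomness of the subroutines is drawn in advance, together with the first part of the data.

\begin{lemma}
\label{lem:select}
Fix $M$ predictors with values in $[0,1]$. Let $\hat h$ minimize the squared error among them on $n$ i.i.d.\ samples with responses in $[0,1]$. For $x\ge1$, with probability at least $1-e^{-x}$,
\[
\cE(\hat h)\le(1+\eta)\min_h\cE(h)+C(x+\log M)/(\eta n)\qquad\text{for all }\eta\in(0,1].
\]
\end{lemma}
\begin{proof}
The variable $W=(Y-h(X))^2-(Y-\E[Y|X])^2$ has $|W|\le1$, $\E W=\cE(h)$ and $\E W^2\le4\cE(h)$. By Bernstein's inequality and a union bound, for every $h$ its sample average is within $\frac\eta3\cE(h)+C(x+\log M)/(\eta n)$ of $\cE(h)$. Finally, $(1+\eta/3)/(1-\eta/3)\le1+\eta$.
\end{proof}

\begin{lemma}
\label{lem:routine}
For a suitable $C_1$, isotonic regression is a link routine of accuracy $Cn^{-2/3}$ whenever $\gs$ is nondecreasing. If $\gs$ is known, there is a link routine of accuracy $C\log n/n$.
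\end{lemma}
\begin{proof}
The first claim is standard, and we include the argument. Let $\mathcal G$ be the convex class of nondecreasing functions from $\bbR$ to $[0,1]$. It contains $f=T_\rho\gs$, and the interpolated isotonic fit $\hat g$ minimizes the empirical error over it. For $\nu\le1$, let $\Omega$ be the supremum, over $g\in\mathcal G$ with $\|g-f\|\le\nu$, of the deviation of the sample average of $(y-g(u))^2-(y-f(u))^2$ from its mean.

The $L^2$ bracketing entropy of $\mathcal G$ at radius $b$ is at most $C/b$ \cite[Theorem 2.7.5]{vw}. The loss differences are bounded by $1$ and have $L^2$ norm at most $2\nu$, so their bracketing integral is $I\le C\sqrt\nu$. The maximal inequality \cite[Lemma 3.4.2]{vw} gives $\E\Omega\le C(I/\sqrt n+I^2/(\nu^2n))$. Talagrand's inequality \cite[Theorem 12.5]{blm} gives $\Omega\le2\E\Omega+C\nu\sqrt{x/n}+Cx/n$ with probability at least $1-e^{-x}$. Hence $\Omega<\nu^2$ when $\nu^2$ is a large multiple of $n^{-2/3}+x/n$. If this $\nu$ exceeds $1$, there is nothing to prove.

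If $\|\hat g-f\|>\nu$, take the point of the segment from $f$ to $\hat g$ at distance $\nu$ from $f$. By convexity its empirical error is at most that of $f$, while its population error is larger by $\nu^2$. This contradicts $\Omega<\nu^2$.

For a known link, $\|T_\rho\gs-T_{\rho'}\gs\|^2=\sum_ja_j^2(\rho^j-\rho'^j)^2\le|S(\rho^2)-S(\rho'^2)|$. So at most $n+1$ of these functions approximate all the others to squared error $1/n$. Apply Lemma~\ref{lem:select} to them.
\end{proof}

\begin{lemma}
\label{lem:fit}
Fix $\sigma\le1/50$ and a unit vector $v$ with $\rho=v^\top\ws\ge1/2$, and let $\hat g=\Fit(v,\sigma)$. Let $\Pi$ be the identity in the first branch of $\Fit$, and the projection onto polynomials of degree at most $J$ in the second. With probability at least $1-e^{-L}$, we have $\|\hat g-\Pi T_\rho\gs\|^2\le C\zeta(\sigma)$.
\end{lemma}
\begin{proof}
In the first branch this is the definition of accuracy. Consider the second. By Bessel's inequality, the indicator changes the mean vector by at most $\bbP(Z^2>2\log n)\le2/n$ in squared norm. Orthonormality and $|y_i|\le1$ give $\|\Sigma\|_{\rm op}\le1$. Mehler's formula with $q=1-1/J$, for which $q^J\ge1/4$, gives $\sum_{j\le J}H_j(u)^2\le4\sqrt Je^{u^2/2}$. Integrating against the normal density over $u^2\le2\log n$ yields $\operatorname{tr}\Sigma\le C\sqrt{J\log n}\le C\log n/\sigma$. Now apply \eqref{eq:hop}.
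\end{proof}

\begin{lemma}
\label{lem:field}
Fix a unit vector $v$ and a function $\psi$ with $\|\psi\|=1$. Let $\rho=v^\top\ws$, $U=v^\top X$, $X^\perp=X-Uv$ and $G(v,\psi)=\E[Y\psi(U)X^\perp]$. Then $G(v,\psi)=0$ if $|\rho|=1$, and otherwise
\begin{equation}
\label{eq:field}
G(v,\psi)=\Big(\sum_{j\ge1}\sqrt j\,a_j\rho^{j-1}\langle\psi,H_{j-1}\rangle\Big)(\ws-\rho v).
\end{equation}
With probability at least $1-e^{-L}$, both $|\hat G(v,\psi)-G(v,\psi)|_{4k}$ and $|\hat M(v,\psi)-\E[Y\psi(U)]|$ are at most $C\sqrt\eps$.
\end{lemma}
\begin{proof}
We may replace $Y$ by $\gs(\ws^\top X)$ in $G$. The variables $U$ and $X^\perp$ are independent, which settles the case $|\rho|=1$. Gaussian integration by parts in $X^\perp$ gives
\[
\E[H_j(\ws^\top X)\psi(U)X^\perp]=\sqrt j\,\rho^{j-1}\langle\psi,H_{j-1}\rangle(\ws-\rho v).
\]
Since $\psi(U)X^\perp$ is square integrable, we may sum over the Hermite expansion of $\gs$. This proves \eqref{eq:field}.

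Next, $\E|\psi(U)-[\psi](U)|\le\sqrt\eps\,\|\psi\|^2=\sqrt\eps$. Let $a$ be a unit vector. By independence, clipping changes the mean of $Y\psi(U)a^\top X^\perp$ by at most $\sqrt\eps$, and
\[
\E\big|Y[\psi](U)a^\top X^\perp\big|^p\le\eps^{-(p-2)/2}\,\E|Z|^p\le\tfrac{p!}2\eps^{-(p-2)/2}.
\]
For $x\le Cn\eps$, Bernstein's inequality bounds the deviation of the sample average by $C\sqrt\eps$ with probability at least $1-2e^{-x}$. Take a $1/2$-net of the unit sphere on each set of $\min\{4k,d\}$ coordinates. These nets have at most $e^{Cs\log(ed/s)}$ points in total, and $|z|_{4k}\le2\max_aa^\top z$ over them. A union bound with $x=L+Cs\log(ed/s)$ proves the claim for $\hat G$. The same argument without the factor $a^\top X^\perp$ applies to $\hat M$.
\end{proof}

\begin{lemma}
\label{lem:round}
(i) If $b\neq0$ is $2k$-sparse, then $\big\|\dir(\hat b)-b/\|b\|_2\big\|_2\le4|\hat b-b|_{4k}/\|b\|_2$.

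(ii) For each $\sigma\le1/50$ there is a deterministic set $\cN_\sigma$ of $k$-sparse unit vectors within $0.95\sigma$ of $\ws$, with $\log|\cN_\sigma|\le Cs\log(ed/s)$, such that $\|z-\ws\|_2\le7\sigma/8$ implies $\Round(z,\sigma)\in\cN_\sigma$.
\end{lemma}
\begin{proof}
(i) Let $I$ be the union of the supports of $b$ and $P_{2k}\hat b$. The vector $P_{2k}\hat b$ is a best $2k$-sparse approximation of $\hat b_I$. Hence $\|P_{2k}\hat b-b\|_2\le2\|\hat b_I-b\|_2\le2|\hat b-b|_{4k}$. Normalizing multiplies this bound by at most $2/\|b\|_2$.

(ii) Suppose $k=401s$. Let $I$ be the set of retained coordinates and $I_\star$ the support of $\ws$. Then
\[
P_kz-\ws=(z-\ws)_{I\cup I_\star}-z_{I_\star\setminus I}.
\]
Each of the at most $s$ entries of $z_{I_\star\setminus I}$ is no larger in magnitude than each of the at least $400s$ entries of $z_{I\setminus I_\star}=(z-\ws)_{I\setminus I_\star}$. So $\|P_kz-\ws\|_2\le1.05\|z-\ws\|_2$. This bound is trivial if $k=d$.

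The rounded vector $z'$ therefore satisfies $\|z'-\ws\|_2\le0.93\sigma$ and $\|z'\|_2\ge0.98$. The identity
\[
\|z'-\ws\|_2^2=(\|z'\|_2-1)^2+\|z'\|_2\,\big\|z'/\|z'\|_2-\ws\big\|_2^2
\]
shows that its normalization is within $0.93\sigma/\sqrt{0.98}\le0.95\sigma$ of $\ws$. Let $\cN_\sigma$ be the set of all possible outputs. For each of the $\binom dk$ supports, the possible $z'$ correspond to points of $\mathbb Z^k$ in a fixed ball of radius $100\sqrt k$. Comparing volumes shows that there are at most $C^k$ of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
We show that, with probability at least $1-\delta/2$, for each $r\in[r_0,\rs]$ some candidate has excess risk at most $V(r)+C\Lambda(r)$. The candidates are independent of the third part of the data, and the logarithm of their number is at most $Cn\eps$. Lemma~\ref{lem:select} then gives the first bound. The bound \eqref{eq:upper} follows by taking $r=\rs$, because $\kappa(\rs)\le\Lambda(\rs)\le C_0(\eps+\alpha)$.

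Suppose first that $\rs=r_0$. By Hoeffding's inequality, the constant candidate has risk at most $V(0)+C\eps$ with probability at least $1-\delta/2$. Moreover,
\[
V(0)\le V(r_0)+r_0S'(r_0)\le V(r_0)+\kappa(r_0)\le V(r_0)+\Lambda(r_0).
\]
From now on assume $\rs>r_0$, so that $\kappa>\Lambda$ on $[r_0,\rs)$.

\paragraph{Initialization.}
Some $v\in\cW_m$ has $\rho^2=(v^\top\ws)^2\ge2r_0$. This is trivial for $m=0$. For $m\ge1$ we have $\|P_m\ws\|_2^2\ge m/s$. Let $a=P_m\ws/\|P_m\ws\|_2$ and $z_i=\operatorname{sign}(a_i)\lceil\sqrt m|a_i|\rceil$. Then $\|z\|_1\le2m$, $\|z\|_2\le2\sqrt m$ and $z^\top a\ge\sqrt m$. So $v=z/\|z\|_2$ has $\rho\ge\frac12\sqrt{m/s}$, as required.

Since $\sum_{j\ge1}j2^{1-j}=4$, some $j\ge1$ satisfies
\[
a_j^2(2r_0)^{j-1}\ge S'(r_0)/4\ge C_0\eps/4\ge1/n,
\]
where $0^0=1$. As $2r_0\le1/4$, this forces $j\le1+\log n$. The pair $(v,j)$ does not depend on the data.

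By Lemma~\ref{lem:field} and $\E[YH_j(v^\top X)]=a_j\rho^j$, the vector $\hat b$ inside \eqref{eq:init} estimates $b=\sqrt j\,a_j\rho^{j-1}\ws$. With probability at least $1-2e^{-L}$ we have $|\hat b-b|_{4k}\le C\sqrt{j\eps}$, while $\|b\|_2^2\ge jC_0\eps/4$. If $C_0$ is large, Lemma~\ref{lem:round}(i) shows that one of the two signs gives a starting direction within $\sigma_0/2$ of $\ws$. We follow the run from this direction. It has $v_1\in\cN_{\sigma_0}$.

\paragraph{Reusing the data.}
For each $t\le n$ and each $v\in\cN_{\sigma_{t-1}}$, apply Lemma~\ref{lem:fit} to $\Fit(v,\sigma_t)$. The resulting $\psi$ depends only on the first part of the data, so Lemma~\ref{lem:field} applies to it conditionally. All these events and the initialization succeed except with probability $(2+2ne^{Cs\log(ed/s)})e^{-L}$, where $C$ is the constant of Lemma~\ref{lem:round}. We fix $C_2$ so that this is at most $\delta/2$, and we choose $C_0$ afterwards. The rest of the argument is deterministic.

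\paragraph{One step.}
We claim that $v_t\in\cN_{\sigma_{t-1}}$ and $1-\sigma_t^2<\rs$ imply $v_{t+1}\in\cN_{\sigma_t}$. Drop the index $t$, and write
\[
\hat g=g_t,\qquad\Delta=\|v-\ws\|_2\le\sigma,\qquad z=v+\tfrac\sigma4\dir(\hat G(v,\psi)).
\]
By Lemma~\ref{lem:round}(ii) it suffices to show $\|z-\ws\|_2\le7\sigma/8$. This is clear if $\Delta\le\sigma/2$, so assume $\Delta>\sigma/2$.

Let $\rho=v^\top\ws$, $\tau=1-\sigma^2$ and $f=T_\rho\gs$. Define the positive semidefinite form
\[
\langle f_1,f_2\rangle_\sigma=\sigma^2\sum_{j\ge1}j\tau^j\langle f_1,H_j\rangle\langle f_2,H_j\rangle,
\]
with seminorm $\|\cdot\|_\sigma$. Its weights satisfy $\sigma^2j\tau^j\le\sigma^2je^{-\sigma^2j}$. They are at most $1$ for all $j$, and at most $\log n/n$ for $j\ge\sigma^{-2}\log n$. By Lemma~\ref{lem:fit},
\[
\|\hat g-f\|_\sigma\le\|\hat g-\Pi f\|+\|f-\Pi f\|_\sigma\le C\sqrt{\zeta(\sigma)} .
\]
Let $q=\tau\rho^2$. Since $1-\rho^2\le\Delta^2$, we have $q\in[1-2\sigma^2,1-\sigma^2]\subset[r_0,\rs)$. Hence
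\[
\beta^2:=\|f\|_\sigma^2=\sigma^2qS'(q)\ge\kappa(q)/4\ge C_0\zeta(\sqrt2\sigma)/4\ge C_0\zeta(\sigma)/6 .
\]
For large $C_0$ we obtain $\|\hat g-f\|_\sigma\le\beta/2$. Consequently
\[
\langle f,\hat g\rangle_\sigma\ge\beta^2/2,\qquad 0<\sigma\|(T_\tau\hat g)'\|\le\|\hat g\|_\sigma\le3\beta/2 .
\]
Substituting $(T_\tau\hat g)'=\sum_j\sqrt j\,\tau^j\langle\hat g,H_j\rangle H_{j-1}$ into \eqref{eq:field} gives
\[
G(v,\psi)=\frac{\langle f,\hat g\rangle_\sigma}{\sigma\|(T_\tau\hat g)'\|}\cdot\frac{\sqrt{1-\rho^2}}{\rho\sigma}\;e,\qquad e=\frac{\ws-\rho v}{\sqrt{1-\rho^2}} .
\]
The first factor is at least $\beta/3$. The second is at least $1/2$, because $\sqrt{1-\rho^2}/\rho\ge\Delta$. So $G(v,\psi)$ is a $2k$-sparse positive multiple of the unit vector $e$, of length at least $\beta/6\ge c\sqrt{C_0\eps}$. For large $C_0$, Lemmas~\ref{lem:field} and~\ref{lem:round}(i) give $\|\dir(\hat G(v,\psi))-e\|_2\le1/4$.

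The angle between $e$ and $(\ws-v)/\Delta$ is half the angle between $v$ and $\ws$. These two unit vectors are therefore within $\Delta\le1/4$ of each other. It follows that
\[
\|z-\ws\|_2\le\Big(\Delta-\frac\sigma4\Big)+\frac\sigma4\cdot\frac12\le\frac{7\sigma}8,
\]
which proves the claim.

\paragraph{The final candidate.}
We have
\[
\frac14\ge V(0)\ge\int_{r_0}^{\rs}\frac{\kappa(q)}{1-q}\,dq\ge\frac{C_0}n\log\frac{1-r_0}{1-\rs}.
\]
For $C_0\ge3$ this gives $1-\rs\ge\frac78e^{-n/12}\ge\sigma_n^2$. Given $r\in[r_0,\rs]$, let $t\in\{1,\ldots,n\}$ be the first index with $\sigma_t^2\le1-r$. The claim applies at all earlier indices, so $v_t\in\cN_{\sigma_{t-1}}$. Minimality of $t$ gives $\sigma_t\ge c\sqrt{1-r}$, so $\zeta(\sigma_t)\le C\Lambda(r)$.

Let $\rho=v_t^\top\ws$, $\tau=1-\sigma_t^2$ and $f=T_\rho\gs$. Then $\rho^2\ge\tau\ge r$, and $\tau^J\le1/n$ in the second branch of $\Fit$. In either branch, $\|\Pi f\|^2\ge S(\tau)-1/n\ge S(r)-1/n$. Since $g_t=\Pi g_t$,
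\[
\E\big(g_t(v_t^\top X)-\gs(\ws^\top X)\big)^2=S(1)-\|\Pi f\|^2+\|g_t-\Pi f\|^2\le V(r)+C\Lambda(r).
\]
Clipping to $[0,1]$ does not increase this risk. \qed

\section{Proof of Theorem~\ref{thm:mono}}
The following inequality holds at every correlation. Near $r=1$ it plays the role of the local error bound in \cite{zwdd}.

\begin{lemma}
\label{lem:mono}
If $\gs:\bbR\to[0,1]$ is nondecreasing, then $V(r)\le3\kappa(r)^{(1+r)/2}$ for all $r\in[0,1)$.
\end{lemma}
\begin{proof}
Almost everywhere, $\gs(z)=\gs(-\infty)+\int\mathbf 1\{z>a\}\,d\mu(a)$ for a positive measure $\mu$ of mass at most $1$. For $r$-correlated standard normals, Plackett's identity says that $\frac d{dr}\bbP(Z>a,Z'>b)$ equals their joint density at $(a,b)$. Thus $S'(r)=A(r)/(2\pi\sqrt{1-r^2})$, where
\[
A(r)=\iint e^{-\Gamma_r(a,b)}\,d\mu(a)\,d\mu(b),\qquad\Gamma_r(a,b)=\frac{(a+b)^2}{4(1+r)}+\frac{(a-b)^2}{4(1-r)} .
\]
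The function $(1+r)\Gamma_r$ is nondecreasing in $r$. So $\Gamma_q\ge\frac{1+r}2\Gamma_r$ for $q\in[r,1)$. Since $\mu\otimes\mu$ has mass at most $1$, H\"older's inequality gives $A(q)\le A(r)^{(1+r)/2}$. Integrating $S'$ over $[r,1)$,
\[
V(r)\le\frac{\arccos r}{2\pi}A(r)^{(1+r)/2}\le\frac{\sqrt{1-r}}4A(r)^{(1+r)/2}.
\]
Finally, $A(r)=2\pi\sqrt{(1+r)/(1-r)}\,\kappa(r)\le9\kappa(r)/\sqrt{1-r}$, and the exponent $(1+r)/2$ is at most $1$. So $V(r)\le\frac94\kappa(r)^{(1+r)/2}$.
\end{proof}

We may assume that $\eps$ is smaller than any given constant, since $\cE(\hat h)\le1$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:routine} give $\cE(\hat h)\le2V(\rs)+C(\eps+n^{-2/3})$. Let $x=1-\rs$. By Lemma~\ref{lem:mono}, $V(\rs)\le3\Lambda(\rs)^{1-x/2}$.

If $x\le1/\log n$, then $\Lambda(\rs)\ge1/n$ gives $V(\rs)\le3\sqrt e\,\Lambda(\rs)\le C(\eps+n^{-2/3})$. If $x>1/\log n$, then $\Lambda(\rs)\le2C_0\eps$, because $\eps\ge\log^2n/n$. In that case
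\begin{equation}
\label{eq:case}
V(\rs)\le C\eps^{1-x/2},\qquad x\theta^2\le\kappa(\rs)\le2C_0\eps .
\end{equation}
Thus $x\le\xi$, which proves \eqref{eq:mono}. If $\theta^2\ge\eps\log(1/\eps)$, then $\eps^{-\xi/2}\le e^{C_0}$.

Now let $\gs$ be $1$-Lipschitz. If $x\le1/2$, the two cases above give $\cE(\hat h)\le C\eps^{2/3}$, which implies \eqref{eq:lip}. If $x>1/2$, then \eqref{eq:case} gives $\theta^2\le4C_0\eps$. We bound $V(0)$ by the usual argument for Talagrand's $L^1$--$L^2$ inequality. Since $0\le\gs'\le1$ and $\E\gs'(Z)=\theta$, hypercontractivity yields
\[
S'(q)=\|T_{\sqrt q}\,\gs'\|^2\le\theta^{2/(1+q)}\le\theta^{1+(1-q)/2}.
\]
Integrating over $[0,1]$ gives $V(\rs)\le V(0)\le2\theta/\log(1/\theta)\le C\sqrt\eps/\log(1/\eps)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Let $r_1$ attain the maximum $R=R(\lambda,r_0)$ in \eqref{eq:R}. Define $r\in[0,1)$ by $r+(1-r)r_0=r_1$, so that $1-r\le2(1-r_1)$. For an $(s-1)$-sparse unit vector $u\perp e_1$, put
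\[
h_u(x)=\gs\big((\sqrt r\,e_1+\sqrt{1-r}\,u)^\top x\big),\qquad h_0(x)=T_{\sqrt r}\,\gs(e_1^\top x).
\]
The function $h_0$ takes values in $[1/4,3/4]$ and is the conditional mean of each $h_u$ given the first coordinate. Hence
\[
\langle h_u-h_0,h_{u'}-h_0\rangle=K(u^\top u'),\qquad K(z)=S(r+(1-r)z)-S(r)=\sum_{i\ge1}b_iz^i,
\]
with all $b_i\ge0$. Convexity of $S$ and $\kappa(r_1)\le\lambda$ give
\begin{equation}
\label{eq:K}
K(z)\le2\lambda z\ \text{ on }[0,r_0],\qquad K(1)\le V(0)\le\tfrac1{16},\qquad K(1)-K(r_0)=R .
\end{equation}
In particular $\|h_u-h_0\|^2\ge R$, and $\|h_u-h_{u'}\|^2\ge2R$ whenever $|u^\top u'|\le r_0$.

\paragraph{The priors.}
For (a) and (c), take $s-1$ disjoint blocks of $B=\lfloor(d-1)/(s-1)\rfloor$ coordinates that avoid the first coordinate. Let $u$ equal $(s-1)^{-1/2}$ at one uniformly chosen coordinate in each block. Since $B\ge d/s-1$ and $d\ge s^3$, we have $(s-1)/B\le s^2/d\le d^{-1/3}$. A union bound shows that, for fixed $u'$ in the support and every integer $j\ge1$,
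\begin{equation}
\label{eq:overlap}
\bbP\big((s-1)u^\top u'\ge j\big)\le d^{-j/3}.
\end{equation}
Set $\gamma=d^{-m/3}$ in this case.

For (b), let $u$ have independent uniform entries $\pm(s-1)^{-1/2}$ in coordinates $2,\ldots,s$, and set $\gamma=e^{-m}$. In both cases $\bbP(|u^\top u'|>r_0)\le\gamma$ for fixed $u'$. For (b) this follows from Hoeffding's inequality, as $2e^{-2m}\le e^{-m}$.

For a nonempty set $\cA$ in the support, $\E_\cA$ denotes the average over independent $u,u'$ drawn from the prior conditioned on $\cA$.

\paragraph{Parts (a) and (b).}
Let a query $\phi$ have means $p_u$ and $p_0$ under the regression functions $h_u$ and $h_0$. The oracle answers $p_0$ whenever that is valid, and $p_u$ otherwise. With $\phi_\Delta=\phi(\cdot,1)-\phi(\cdot,0)$, we have
\[
p_u-p_0=\langle\phi_\Delta,h_u-h_0\rangle,\qquad p_0(1-p_0)\ge\E[h_0(1-h_0)\phi_\Delta^2]\ge\tfrac3{16}\|\phi_\Delta\|^2 .
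\]
If the answer $p_0$ is invalid for $u$, then $p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|<2N(p_u-p_0)^2$. Let $\cA$ be the set of such $u$ with a given sign of $p_u-p_0$, and suppose it is nonempty. Averaging over $\cA$ and applying Cauchy--Schwarz,
\begin{equation}
\label{eq:avg}
\E_\cA K(u^\top u')=\|\E_\cA(h_u-h_0)\|^2\ge\frac3{32N}.
\end{equation}
We claim that $\bbP(\cA)\le N\gamma$. Suppose otherwise. Then pairs with $|u^\top u'|>r_0$ have probability less than $1/N$ under $\E_\cA$. In case (a), \eqref{eq:K} gives
\[
\E_\cA K(u^\top u')<2\lambda r_0+\frac1{16N}\le\frac{4c}N+\frac1{16N},
\]
which contradicts \eqref{eq:avg} for small $c$.

In case (b), \eqref{eq:K} gives $b_1\le2\lambda$ and, for $|z|\le1$,
\[
K(z)\le b_1z+\frac{2\lambda}{r_0}z^2+\frac1{16}\mathbf 1\{|z|>r_0\}.
\]
For a unit vector $a$, sub-Gaussianity gives $\E\exp((s-1)(a^\top u)^2/4)\le\sqrt2$. Since $\bbP(\cA)\ge e^{-m}$, Jensen's inequality yields $\E_\cA(a^\top u)^2\le4(m+1)/(s-1)\le16m/s$. Apply this with $a=u'$, and with $a$ parallel to $\E_\cA u$. Both $\E_\cA(u^\top u')^2$ and $\E_\cA u^\top u'=\|\E_\cA u\|_2^2$ are then at most $16m/s$. So $\E_\cA K(u^\top u')<64c/N+1/(16N)$, which again contradicts \eqref{eq:avg}.

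Fix the random seed of the algorithm, and consider the run in which every answer is $p_0$. Its queries and its output $h$ do not depend on $u$. By the claim, it is the actual run except for a set of $u$ of probability at most $2NQ\gamma$. Now let $\cA=\{u:\|h-h_u\|^2<(1-\eta)R\}$. If this set is nonempty, then
\[
(1-\eta)R>\E_\cA\|h-h_u\|^2\ge\tfrac12\E_\cA\|h_u-h_{u'}\|^2\ge R\big(1-\gamma/\bbP(\cA)\big),
\]
so $\bbP(\cA)\le\gamma/\eta$. Averaged over the seed and the prior, the success probability is at most $(2NQ+1/\eta)\gamma$. The same bound therefore holds for some $u$.

\paragraph{Part (c).}
The likelihood ratio of one sample is $1+\ell_u$, where $\ell_u=(h_u-h_0)(y-h_0)/(h_0(1-h_0))$ is centered under the null. Let
\[
\chi(u,u')=\E_0[\ell_u\ell_{u'}]=\E\frac{(h_u-h_0)(h_{u'}-h_0)}{h_0(1-h_0)} .
\]
Given the first coordinate, $h_u-h_0$ and $h_{u'}-h_0$ are the same function of two standard normals with correlation $u^\top u'\ge0$. By the Hermite expansion, their product has nonnegative conditional mean. Therefore $0\le\chi\le\frac{16}3K(u^\top u')\le1$.

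Expand the likelihood ratio of $n$ samples as $\sum_{I\subset\{1,\ldots,n\}}\E_u\prod_{i\in I}\ell_u(x_i,y_i)$. Under $\bbP_0$ these terms are orthogonal, and those with $|I|>D$ are orthogonal to $F$. By Cauchy--Schwarz,
\[
(\E_1F-\E_0F)^2\le\operatorname{Var}_0F\cdot\E_{u,u'}\sum_{i=1}^D\binom ni\chi(u,u')^i .
\]
Let $j=(s-1)u^\top u'$. The sum vanishes if $j=0$. If $1\le j\le m$, then \eqref{eq:K} gives $n\chi\le(j/6)\log d$ for small $c$, so the sum is at most $d^{j/6}$. If $j>m$, it is at most $(n+1)^D\le d^{m/3}$. By \eqref{eq:overlap} and $d\ge64$, the expectation is at most $\sum_{j\ge1}d^{-j/6}+d^{-1/3}\le3d^{-1/6}$. \qed

\section{Proof of Proposition~\ref{prop:hard}}
For a Lipschitz link we have $\theta=\E\gs'(Z)$ and $S'(q)=\|T_{\sqrt q}\,\gs'\|^2=\E[\gs'(Z)\gs'(Z')]$, where $Z,Z'$ are $q$-correlated. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

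(i) Put $\ell=\log(1/\lambda)$, $x=\min\{\xi_0,1-1/\ell\}$, $r=1-x$ and $p=\lambda^{1-x/2}$. Then $x\ge1/\ell$ and $r\ge r_0$. Define $b$ by $\bbP(Z>b)=p$, so that $1\le b\le\sqrt{2\ell}$. Take
\[
\gs(z)=\tfrac14+\tfrac14\min\{1,(z-b)_+\}+4\theta_0\Phi(z).
\]
For small $\lambda$ we have $\theta_0\le1/16$, so this link is nondecreasing and $1$-Lipschitz, with values in $[1/4,3/4]$. Also $\theta\ge4\theta_0\E\varphi(Z)=2\theta_0/\sqrt\pi\ge\theta_0$. Hypercontractivity and $\|\varphi\|^2=1/(2\pi\sqrt3)$ give
\[
S'(r)\le\tfrac18p^{2/(1+r)}+32\theta_0^2\|\varphi\|^2\le\lambda/8+3\theta_0^2 .
\]
Hence $\kappa(r)\le\lambda/8+3x\theta_0^2\le\lambda$, and $R(\lambda,r_0)\ge V(r)$.

Let $1-1/\ell\le q<1$ and $z\in[b,b+1]$. Given $Z=z$, the variable $Z'-z$ is normal with standard deviation $\sqrt{1-q^2}\le1/2$. Its mean has magnitude $(1-q)z\le C\sqrt{1-q^2}$. The interval $[b,b+1]$ contains an interval of length $\sqrt{1-q^2}$ with endpoint $z$, so it contains $Z'$ with conditional probability at least $c$. Moreover, $\bbP(Z\in[b,b+1])\ge(1-e^{-b})p\ge p/2$. Thus $S'(q)\ge cp$, and $V(r)\ge cp/\ell$. Finally, $x\ge\xi_0-1/\ell$ gives $p\ge e^{-1/2}\lambda^{1-\xi_0/2}$.

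(ii) A $1$-Lipschitz link has $\theta^2\le S'\le1$. So $\kappa(r)\le\lambda$ implies $V(r)\le1-r\le\lambda/\theta^2$. For the example, put $x=\lambda/(9\theta_0^2)\le1/9$ and $\omega^2=\log(1/\theta_0^2)/x$, and take
\[
\gs(z)=\tfrac12+2\theta_0\sin z+\frac{\sin(\omega z)}{8\omega}.
\]
This link is $1$-Lipschitz, takes values in $[1/4,3/4]$, and has $\theta\ge2\theta_0e^{-1/2}\ge\theta_0$. The identity $\E[\cos(aZ)\cos(a'Z')]=e^{-(a^2+a'^2)/2}\cosh(aa'q)$ gives
\[
\tfrac1{128}e^{-\omega^2(1-q)}\le S'(q)\le8\theta_0^2+\tfrac1{32}e^{-\omega^2(1-q)} .
\]
Hence $\kappa(1-x)\le9x\theta_0^2=\lambda$. Since $1-x\ge r_0$,
\[
R(\lambda,r_0)\ge V(1-x)\ge\frac{1-\theta_0^2}{128\,\omega^2}\ge\frac{c\lambda}{\theta_0^2\log(1/\theta_0)} .
\]
This completes the proof. \qed

\end{document}
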